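\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptionBC}{Assumption BC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sep}{\mathrm{sep}}

\begin{document}

\title{The Price of Additive Separability in Covariate-Adjusted Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard covariate adjustments in sharp regression discontinuity designs amount, to first order, to subtracting one function of the covariates from the outcome and smoothing what remains. This paper determines, up to universal constants, how much that restriction can cost. The model has $d$ mean-balanced covariates and known bounds on the second derivatives of the conditional means of the outcome and of each covariate. The criterion is asymptotic worst-case mean squared error, and cost is measured in sample size. Let $L=\log\{1/(1-R^2)\}$, where $R^2$ is the share of variance that linear adjustment removes. If the joint covariance matrix of the outcome and covariates does not jump at the cutoff, no estimator improves on the best linearly adjusted local linear estimator by more than a factor $\min\{4.1(d+1),\,2.2+1.2L\}$, and an average along the lasso path is within a factor $3.6$ of minimax. Conversely, there are designs, with $R^2$ near one and widely spread curvature bounds, in which every single adjustment, linear or not, needs at least $0.99(d+1)$ times the sample of an average of $d+1$ local linear estimators. If the covariance matrix may jump, the largest possible cost is within a factor $9$ of $1+\min\{d,L\}+\chi$, where $\chi$ measures the jump.
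\end{abstract}

\section{Introduction}

In a sharp regression discontinuity (RD) design, treatment switches on when a score crosses a cutoff. The effect at the cutoff is estimated from the few observations that lie near it, so precision is scarce and covariates are routinely brought in to supply more. Calonico, Cattaneo, Farrell and Titiunik (2019, hereafter CCFT) put this practice on a formal footing. Their estimator adds the covariates to a local linear regression, with a single coefficient vector and a single bandwidth. Apart from regularity conditions, it needs only smooth conditional means given the score and covariate means that do not jump.

Later work has changed how the adjustment is chosen. Kreiss and Rothe (2023) select covariates by the lasso. Ma and Yu (2022) and Ma, Sasaki and Yu (2026) use balancing weights. Noack, Olma and Rothe (2026) allow a nonlinear adjustment and find the one with the smallest asymptotic variance. For the sharp RD effect, each of these estimators is first-order equivalent to a statistic
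\[
\sum_{i=1}^n\omega_i\{Y_i-\eta(Z_i)\}
\]
with weights $\omega_i$ that depend only on the scores. All of them therefore keep the additive separability of CCFT: the same function $\eta$ is subtracted at every distance from the cutoff.

This paper asks how much is lost by doing so. I work in the model of CCFT with known bounds on second derivatives, and compare estimators by the sample size they need to reach a given worst-case mean squared error (MSE), asymptotically. The reason to expect a loss is simple. A covariate that predicts the outcome well, but whose mean may be strongly curved, is useful close to the cutoff and harmful farther away. A separable estimator must use it in the same way at all distances.

Three features of a design determine the answer: the number $d$ of covariates, the logarithmic variance reduction $L=\log\{1/(1-R^2)\}$, and an index $\chi\ge0$ that vanishes when the covariance matrix of the outcome and covariates is continuous at the cutoff. The first result is a lower bound on risk. No estimator, linear or not, improves on the best linearly adjusted local linear estimator by more than a factor
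\[
\min\{4.1(d+1),\;2.2+1.2L\}+8.5\chi .
\]
The second is a pair of constructions showing that the dependence on each of $d$, $L$ and $\chi$ has the right order, even if the separable competitor may use any weights and any function $\eta$. For large $L$, the loss can reach $0.99(d+1)$ with $\chi=0$. The third result concerns each individual design with $\chi=0$. It identifies the minimax risk, within a factor $3.6$ in sample size, as a one-dimensional integral along the lasso path, and attains it within that factor by averaging ordinary adjusted estimators.

The paper is related to two strands of the literature. The first is minimax theory for RD designs. Donoho (1994) expresses the minimax risk for a linear functional over a convex class through a modulus of continuity. Armstrong and Koles\'ar (2018, 2020), Gao (2018) and Imbens and Wager (2019) develop the RD case. The closest result is in Armstrong and Koles\'ar (2018, Appendix B of the arXiv version). They note that the general theory covers covariates. For constant covariance and a smoothness class tailored to the least squares residual, they show that linear adjustment is nearly optimal. The results below show that this conclusion can fail by an unbounded factor when each variable has its own curvature bound, and they give the exact order of the failure. I am not aware of an earlier bound on this loss. The benefit of separate bandwidths for components of different smoothness is familiar in other models (Fan and Zhang, 1999), as is the link between coordinatewise bias bounds and lasso-type paths (Armstrong and Koles\'ar, 2021).

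The second strand is interpolation theory. The least favorable function used below is a quantitative version of the Lions--Peetre equivalence between the trace method and the $K$-method (Bergh and L\"ofstr\"om, 1976, Section 3.12). No result of that theory is needed in the proofs. The bound in terms of $d$ comes from a further step, an estimate of the covariances between adjusted outcomes along the path.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:sep} evaluates separable estimators. Section~\ref{sec:main} contains the main results, Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:conc} concludes. The appendix contains the proofs.

\section{Sharp RD Designs with Bounded Curvature}\label{sec:setup}

The data are independent copies $(X_i,W_i)$, $i=1,\dots,n$, of a score $X$ and a vector $W=(Y,Z')'\in\R^{1+d}$. Here $Y$ is the outcome, $Z$ holds the covariates, and $d$ is fixed. Units with $X\ge0$ are treated, and subscripts $+$ and $-$ refer to the two sides of the cutoff. Let $e=(1,0,\dots,0)'$. A linearly adjusted outcome $Y-\gamma'Z$ is written $s'W$, where
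\[
s=(1,-\gamma')'\in\A:=\{s\in\R^{1+d}:s'e=1\}.
\]

\subsection{Notation and Regularity Conditions}

A \emph{design} consists of positive definite matrices $\Sigma_+,\Sigma_-$ and a compact convex set $B=-B\subset\R^{1+d}$ with nonempty interior. The leading case is a \emph{box}, $B=\prod_{j=0}^d[-M_j,M_j]$, which gives each variable its own curvature bound. Fix also a constant $C\ge0$ and a score density $f$ that is continuous and positive near zero. The model $\mathcal P$ consists of all distributions with this score density that satisfy the following assumption.

\begin{assumptionBC}
On each side of the cutoff:\\
(a) $\mu_\pm(x)=\E[W\mid X=x]$ is three times continuously differentiable, and $\mu_\pm''(x)\in B$.\\
(b) $\|\V[W\mid X=x]-\Sigma_\pm\|\le C|x|$.\\
In addition:\\
(c) $\mu_+(0)-\mu_-(0)=\tau e$ for some $\tau\in\R$.
\end{assumptionBC}

Part (c) defines the treatment effect $\tau$ and imposes the balance condition of CCFT. Nothing is assumed about the regression of $Y$ on $(X,Z)$. The \emph{Gaussian members} of $\mathcal P$ are those with $W\mid X=x\sim\mathcal N(\mu_\pm(x),\Sigma_\pm)$. They are compatible with Assumption SRD of CCFT, and all lower bounds on risk use only these members.

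Put $\Sigma=(\Sigma_++\Sigma_-)/2$ and
\[
\sigma^2(s)=s'\Sigma s,\qquad M(s)=\max_{b\in B}s'b .
\]
These are the average variance and the curvature bound of $s'W$. Let $s^\circ$ minimize $M$ over $\A$, and define
\[
L=\log\frac{\sigma^2(s^\circ)}{\min_{s\in\A}\sigma^2(s)},\qquad
\chi=\tfrac14\tr\bigl(\Sigma_+\Sigma_-^{-1}+\Sigma_-\Sigma_+^{-1}-2I\bigr).
\]
For a box, $M(s)=M_0+\sum_jM_j|\gamma_j|$ and $s^\circ=e$. Then $L=\log\{1/(1-R^2)\}$, where $1-R^2$ is the ratio of adjusted to unadjusted asymptotic variance studied by CCFT. The index $\chi$ is nonnegative, and it is zero exactly when $\Sigma_+=\Sigma_-$.

As in CCFT, risk is conditional on the scores $\mathbf X$. Let $a_n=\{nf(0)\}^{-1/5}$. Almost every sequence of scores satisfies
\begin{equation}\label{eq:scores}
a_n^4\sum_{i=1}^n\varphi(X_i/a_n)\to\int\varphi
\end{equation}
for all compactly supported Riemann integrable $\varphi$. (Apply Bernstein's inequality and the Borel--Cantelli lemma to intervals with rational endpoints, then approximate.) Fix such a sequence. The \emph{precision} $\Pi(T)$ of a sequence of estimators $T=(T_n)$ is defined by
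\begin{equation}\label{eq:prec}
\limsup_{n\to\infty}\;a_n^{-4}\sup_{P\in\mathcal P}\E_P[(T_n-\tau)^2\mid\mathbf X]
=c_*\,\Pi(T)^{-4/5},\qquad c_*=12\cdot240^{-1/5}.
\end{equation}
The constant $c_*$ is only a normalization. Risk depends on the product $n\Pi(T)$, so doubling the precision is equivalent to doubling the sample. Write $\Pi_*$ for the supremum of $\Pi(T)$ over all estimators. Every estimator in the comparison may use the design and $f(0)$.

\section{Separable Estimation in Sharp RD Designs}\label{sec:sep}

Let $\hat\alpha_\pm(s,h)$ be the intercept from a one-sided local linear regression of $s'W$ on $X$, with the triangular kernel and bandwidth $h$. Let $\hat\tau(s,h)=\hat\alpha_+(s,h)-\hat\alpha_-(s,h)$. The first lemma is a routine calculation for sums of such terms. It uses the symmetric function given by
\[
\kappa(x,y)=\frac{5-x^2/y^2}{4y},\qquad 0<x\le y .
\]

\begin{lemma}[Sums of Local Linear Estimators]\label{lem:ll}
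Let Assumption BC hold. Fix $c_1,\dots,c_k>0$ and vectors $s_{l\pm}$ with $\sum_ls_{l+}=\sum_ls_{l-}\in\A$. Put
\[
m=\frac12\sum_\pm\sum_lc_l^2M(s_{l\pm}),\qquad
v=\frac12\sum_\pm\sum_{l,j}s_{l\pm}'\Sigma_\pm s_{j\pm}\,\kappa(c_l,c_j).
\]
With $h=(240v/m^2)^{1/5}a_n$, the estimator $\sum_l\{\hat\alpha_+(s_{l+},c_lh)-\hat\alpha_-(s_{l-},c_lh)\}$ has precision at least $1/(v\sqrt m)$.
\end{lemma}

In particular, a single estimator $\hat\tau(s,h)$ attains precision
\[
S:=\max_{s\in\A}\frac1{\sigma^2(s)\sqrt{M(s)}} .
\]
The linearized estimator whose MSE is studied by CCFT has this form, with $s$ minimizing $\sigma^2(s)$ alone. The benchmark $S$ is more demanding, because it also accounts for the curvature that adjustment brings in.

Call an estimator \emph{separable} if it equals $\omega_0+\sum_i\omega_i\{Y_i-\eta(Z_i)\}$, where the weights and the measurable function $\eta$ may depend on $n$, the scores and the design. Different bandwidths on the two sides, higher-order polynomials and numerically optimized weights are all allowed. Let $\Pi_\sep$ be the supremum of precision over this class. Then $\Pi_\sep\ge S$, and the next lemma shows that the extra freedom is worth little.

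\begin{lemma}[Separable Estimators]\label{lem:sep}
Let Assumption BC hold. If $\Sigma_+=\Sigma_-$, then $\Pi_\sep\le1.002\,S$. If only the covariate blocks of $\Sigma_+$ and $\Sigma_-$ agree, then $\Pi_\sep\le1.42\,S$. Both bounds remain true when the supremum in \eqref{eq:prec} is restricted to Gaussian members.
\end{lemma}

The last sentence matters for nonlinear $\eta$. In the distributions used in the proof, the whole law of $Z$ is continuous at the cutoff, so nonlinear adjustments are not being penalized for imbalance.

\section{Efficiency in Sharp RD Designs Using Covariates}\label{sec:main}

\subsection{Minimax Risk and the Lasso Path}

For $y\ge0$, define
\begin{equation}\label{eq:F}
F(y)=\max_{s\in\A}\frac{\{1-y^2M(s)\}_+^2}{\sigma^2(s)},\qquad J=\int_0^\infty F(y)\,dy .
\end{equation}
The maximizer $s(y)$, defined where $F(y)>0$, is the adjustment suited to a rescaled distance $y$ from the cutoff. For a box, it minimizes $\sigma^2(s)+\lambda\sum_jM_j|\gamma_j|$ for some $\lambda\ge0$, so it lies on the population lasso path.

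\begin{theorem}[Minimax Precision]\label{thm:J}
Let Assumption BC hold. Then
\[
1.12\,J\;\le\;\Pi_*\;\le\;3.94\,J+8.5\,\chi S .
\]
Precision $1.12J$ is attained by a finite convex combination of the estimators $\hat\tau(s(y),yh)$. The upper bound remains true when the supremum in \eqref{eq:prec} is restricted to Gaussian members.
\end{theorem}

When $\chi=0$, the average along the path is therefore within a factor $3.6$ of the best possible precision. The upper bound uses covariate means that are infinitely differentiable through the cutoff. It cannot be avoided by also assuming balance in derivatives.

Exchanging the maximum and the integral in \eqref{eq:F} gives
\[
\max_{s\in\A}\int_0^\infty\frac{\{1-y^2M(s)\}_+^2}{\sigma^2(s)}\,dy=\frac8{15}S .
\]
For $\chi=0$, the price of separability is thus, up to constants, the ratio of an integral of maxima to a maximum of integrals.

\subsection{Limits to Improvement}

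The path may contain infinitely many distinct adjustments. The main result shows that together they are worth at most a constant times $d+1$ copies of the best one.

\begin{theorem}[Limits to Improvement]\label{thm:upper}
Let Assumption BC hold.\\
(a) In every design,
\[
\Pi_*/S\;\le\;\min\{4.1(d+1),\;2.2+1.2L\}+8.5\chi .
\]
(b) If $\chi=0$, every estimator that uses each $W_i$ only through the same $k$ fixed linear combinations has precision at most $4.1\,kS$.
\end{theorem}

The constants do not depend on the shape of $B$ or on the conditioning of $\Sigma$. The proof also shows that $L$ can be replaced by $\frac12\log\{M(s_{\rm LS})/M(s^\circ)\}$, where $s_{\rm LS}$ minimizes $\sigma^2$ over $\A$. For a box with $\chi=0$, a large gain therefore requires three things at once: many covariates, a high $R^2$, and a curvature bound for the least squares residual that is much larger than the bound for the outcome.

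\subsection{Sharpness}

\begin{theorem}[Designs in Which Separability Is Costly]\label{thm:ex}
Let Assumption BC hold.\\
(a) For every $d\ge1$ and $L>0$, there is a box design with these values and $\chi=0$ in which the simple average $T$ of $d+1$ linearly adjusted local linear estimators satisfies
\[
\Pi(T)\ge\tfrac16\min\{d+1,L\}\,\Pi_\sep .
\]
For fixed $d$ and all sufficiently large $L$, it satisfies $\Pi(T)\ge0.99(d+1)\,\Pi_\sep$.\\
(b) For every $\chi\ge0$, there is a box design with this value, $d=1$, $L=0$ and the same covariate variance on both sides, in which $\Pi_*\ge0.7(1+\chi/2)\,\Pi_\sep$.
\end{theorem}

The estimator in (a) uses all covariates at its smallest bandwidth, and drops one covariate each time the bandwidth grows by a fixed factor. Its $d+1$ components are equally accurate and, for large $L$, nearly uncorrelated. By Theorem~\ref{thm:upper}(b), a gain of order $d$ cannot be had with $o(d)$ adjusted outcomes.

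In (b), the slope of $Y$ on $Z$ changes sign at the cutoff. The estimator is the known-coefficient version of the treatment-interacted specification with common centering, which is the RD analogue of Lin (2013) and one of those that CCFT advise against. Here the center is estimated by local linear regression over a much wider window.

Together, the two theorems give the order of the largest loss in all three parameters at once.

\begin{corollary}[The Price of Separability]\label{cor}
Let $d\ge1$ and $\bar L,\bar\chi\ge0$. Take the supremum over designs with at most $d$ covariates, $L\le\bar L$ and $\chi\le\bar\chi$. Under Assumption BC,
\[
\tfrac19\bigl(1+\min\{d,\bar L\}+\bar\chi\bigr)\;\le\;\sup\frac{\Pi_*}{\Pi_\sep}\;\le\;9\bigl(1+\min\{d,\bar L\}+\bar\chi\bigr).
\]
The same holds if only box designs are allowed.
\end{corollary}

These results do not conflict with the optimality theorem of Noack, Olma and Rothe (2026). They minimize variance at given weights, noting that adjustment leaves the leading bias unchanged at a fixed distribution that is smooth through the cutoff. That cancellation of bias is not uniform over $\mathcal P$.

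\section{Numerical Illustration}\label{sec:num}

Consider box designs with $\chi=0$ and $R^2=0.9$. By Theorem~\ref{thm:upper}, no estimator gains a factor of five over the best linear adjustment, however many covariates there are.

One covariate can already produce a sizable gain. Let $\V[Y\mid X]=10$, $\V[Z\mid X]=\Cov[Y,Z\mid X]=9$, $M_0=0.01$ and $M_1=0.99$. Average the estimator for $Y-Z$ at bandwidth $h$ with the unadjusted estimator at bandwidth $10h$. Lemma~\ref{lem:ll} applies with $m=1$ and $v=0.562375$.

To bound $S$, it suffices to consider $\delta=1-\gamma\in[0,1]$, for which $\sigma^4(s)M(s)=(1+9\delta^2)^2(1-0.99\delta)$. On $[0,0.9]$ this is at least $(1+18\delta^2)(1-\delta)\ge63/64$, and on $[0.9,1]$ it decreases to $1$. Hence $S\le1.008$. By Lemma~\ref{lem:sep}, every separable estimator needs asymptotically at least $76\%$ more observations than this two-term average.

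\section{Conclusion}\label{sec:conc}

Under mean balance and known curvature bounds, the largest cost of subtracting a single function of the covariates is of order $1+\min\{d,L\}+\chi$ in sample size. Separable adjustment, with its coefficient tuned for curvature as well as variance, is within a constant factor of minimax whenever that quantity is bounded. When it is large, estimators whose adjustment changes with distance from the cutoff can do better by the same order. The best numerical constants remain open, and I have not treated unknown curvature bounds, fuzzy designs or kink designs.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T.~B., and Koles\'ar, M. (2018), ``Optimal Inference in a Class of Regression Models,'' \emph{Econometrica}, 86, 655--683. arXiv:1511.06028.

Armstrong, T.~B., and Koles\'ar, M. (2020), ``Simple and Honest Confidence Intervals in Nonparametric Regression,'' \emph{Quantitative Economics}, 11, 1--39.

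Armstrong, T.~B., and Koles\'ar, M. (2021), ``Sensitivity Analysis Using Approximate Moment Condition Models,'' \emph{Quantitative Economics}, 12, 77--108.

Bergh, J., and L\"ofstr\"om, J. (1976), \emph{Interpolation Spaces: An Introduction}, Springer.

Calonico, S., Cattaneo, M.~D., Farrell, M.~H., and Titiunik, R. (2019), ``Regression Discontinuity Designs Using Covariates,'' \emph{Review of Economics and Statistics}, 101, 442--451.

Donoho, D.~L. (1994), ``Statistical Estimation and Optimal Recovery,'' \emph{Annals of Statistics}, 22, 238--270.

Donoho, D.~L., Liu, R.~C., and MacGibbon, B. (1990), ``Minimax Risk over Hyperrectangles, and Implications,'' \emph{Annals of Statistics}, 18, 1416--1437.

Fan, J., and Zhang, W. (1999), ``Statistical Estimation in Varying Coefficient Models,'' \emph{Annals of Statistics}, 27, 1491--1518.

Gao, W.~Y. (2018), ``Minimax Linear Estimation at a Boundary Point,'' \emph{Journal of Multivariate Analysis}, 165, 262--269.

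Imbens, G., and Wager, S. (2019), ``Optimized Regression Discontinuity Designs,'' \emph{Review of Economics and Statistics}, 101, 264--278.

Kreiss, A., and Rothe, C. (2023), ``Inference in Regression Discontinuity Designs with High-Dimensional Covariates,'' \emph{Econometrics Journal}, 26, 105--123.

Lin, W. (2013), ``Agnostic Notes on Regression Adjustments to Experimental Data: Reexamining Freedman's Critique,'' \emph{Annals of Applied Statistics}, 7, 295--318.

Ma, J., Sasaki, Y., and Yu, Z. (2026), ``Generic Covariate Adjustment for Regression Discontinuity Designs,'' arXiv:2609.29249.

Ma, J., and Yu, Z. (2022), ``Empirical Likelihood Covariate Adjustment for Regression Discontinuity Designs,'' arXiv:2008.09263.

Noack, C., Olma, T., and Rothe, C. (2026), ``Flexible Covariate Adjustments in Regression Discontinuity Designs,'' arXiv:2107.07942.
\par}

\appendix
\section{Proofs}

All expectations are conditional on the scores. I use the identity
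\begin{equation}\label{eq:norm}
\tfrac45(2/Q)^{4/5}=c_*(15Q/4)^{-4/5},\qquad Q>0,
\end{equation}
and one cited result. For a bounded normal mean, the minimax linear risk is at most $5/4$ times the minimax risk (Donoho, Liu and MacGibbon, 1990). That is, if $\xi\sim\mathcal N(\theta,1/\mathcal I)$, then
\begin{equation}\label{eq:DLM}
\inf_{\hat\theta}\sup_{|\theta|\le1}\E(\hat\theta(\xi)-\theta)^2\ge\frac45\cdot\frac1{1+\mathcal I}.
\end{equation}

\subsection{Preliminary Lemmas}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $g$ be a compactly supported function on $[0,\infty)$ with a Lipschitz derivative and $g''\in B$ almost everywhere. Then $g$ is an $L^2$ limit of compactly supported $C^\infty$ functions that equal $g(0)$ at zero, are affine near zero, and have second derivative in $B$.
\end{lemma}

\begin{proof}
Extend $g$ affinely to the left of zero. Let $g_\epsilon(x)=\int g(x-\epsilon u)\phi(u)\,du$, where $\phi$ is a smooth density supported in $[1,2]$. Then $g_\epsilon$ is smooth, is affine on $[0,\epsilon]$, has $g_\epsilon''\in B$, and tends to $g$ uniformly on $[0,\infty)$.

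Since zero is interior to $B$, there is a smooth compactly supported scalar function $\psi$, equal to one near zero, with $\psi''(x)u\in B$ whenever $|u-g(0)|\le1$. Given $\delta\in(0,1)$, put $u=g(0)+(1-\delta)\{g(0)-g_\epsilon(0)\}/\delta$. For small $\epsilon$, the function $(1-\delta)g_\epsilon+\delta\psi u$ has all the required properties. Let $\epsilon\to0$ and then $\delta\to0$.
\end{proof}

To describe the path, let $w(y)$ be the unique maximizer over $\R^{1+d}$ of
\begin{equation}\label{eq:w}
2e'w-w'\Sigma w-2y^2M(w).
\end{equation}
Vectors with $e'w\le0$ give a nonpositive value. Writing the others as $w=ts$, with $t>0$ and $s\in\A$, shows that the maximum is $F(y)$, and that $w(y)$ is a positive multiple of $s(y)$ when $F(y)>0$. Holding $t$ fixed gives the lasso characterization stated in the text. The function $w$ is continuous, by uniqueness, and it vanishes for $y\ge M(s^\circ)^{-1/2}$. Define
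\[
G(y)=y^2M(w(y)),\quad \Lambda(x,y)=w(x)'\Sigma w(y),\quad
A=\int_0^\infty\Sigma^{1/2}w(y)w(y)'\Sigma^{1/2}\,dy .
\]

\begin{lemma}[Path Identities]\label{lem:path}
For $0<x\le y$:\\
(i) $\Sigma w(y)=e-y^2\beta(y)$ for some $\beta(y)\in B$.\\
(ii) $w(y)'\Sigma w(y)=F(y)$ and $e'w(y)=F(y)+G(y)$.\\
(iii) $\int_0^\infty G=J/4$.\\
(iv) $0\le\Lambda(x,y)\le F(y)+(1+x^2/y^2)G(y)$.
\end{lemma}

\begin{proof}
The first-order condition for \eqref{eq:w} is (i), with $\beta(y)$ a subgradient of $M$ at $w(y)$. Thus $\beta(y)\in B$ and $\beta(y)'w(y)=M(w(y))$. Multiplying (i) by $w(y)$ and substituting in \eqref{eq:w} gives (ii).

The envelope theorem gives $F'(y)=-4yM(w(y))$, so $G(y)=-yF'(y)/4$. Integration by parts gives (iii).

By (i) at $x$ and (ii) at $y$, $\Lambda(x,y)=F(y)+G(y)-x^2\beta(x)'w(y)$. Since $B$ is symmetric, the last term has absolute value at most $(x^2/y^2)G(y)$. This gives (iv).
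\end{proof}

\begin{lemma}[Size of the Path]\label{lem:size}
With $\|\cdot\|$ denoting the operator norm:\\
(i) $J\le1.024\,(d+1)S$.\\
(ii) $\|A\|\le2.14\,S$.\\
(iii) $J\le(8/15+0.287L)\,S$.
\end{lemma}

\begin{proof}
Fix $y>0$ with $w(y)\ne0$; for other $y$, $\Lambda(\cdot,y)=0$. Write $F,G$ for the values at $y$, and put $z=G/(F+G)\in(0,1)$. The vector $s=w(y)/(F+G)$ lies in $\A$, with $\sigma^2(s)=F/(F+G)^2$ and $M(s)=z/y^2$. The definition of $S$ and Lemma~\ref{lem:path}(iv) give
\begin{equation}\label{eq:key}
y(F+G)^2\le SF\sqrt z,\qquad 0\le\Lambda(x,y)\le(F+G)(1+zx^2/y^2)\quad(x\le y).
\end{equation}

(i) By \eqref{eq:key} and the identity $F\sqrt z=\sqrt{FG}\sqrt{1-z}$,
\[
\int_0^y\Lambda(x,y)^2dx\le y(F+G)^2\Bigl(1+\frac{2z}3+\frac{z^2}5\Bigr)
\le S\sqrt{FG}\,\sqrt{1-z}\,\exp(2z/3).
\]
The function $\sqrt{1-z}\exp(2z/3)$ peaks at $z=1/4$, where it is below $1.024$. By symmetry of $\Lambda$, Cauchy--Schwarz and Lemma~\ref{lem:path}(iii),
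\[
\tr(A^2)=\iint\Lambda^2\le2\cdot1.024\,S\sqrt{J\cdot J/4}=1.024\,SJ .
\]
Now $\tr A=J$ and $(\tr A)^2\le\operatorname{rank}(A)\tr(A^2)$. Therefore
\begin{equation}\label{eq:rank}
J\le1.024\operatorname{rank}(A)\,S .
\end{equation}

(ii) The first inequality in \eqref{eq:key} says that $y(F+G)\le S(1-z)\sqrt z$. For $x\le y$, it follows that
\[
0\le\Lambda(x,y)\le S\sqrt z\,(1-z^2)/y\le0.535\,S/\max\{x,y\}.
\]
The integral operator on $L^2(0,\infty)$ with kernel $1/\max\{x,y\}$ has norm at most $4$, by Schur's test with the function $x^{-1/2}$. Let $U\varphi=\int\Sigma^{1/2}w(y)\varphi(y)\,dy$. Then $A=UU^*$, while $U^*U$ has kernel $\Lambda$. Hence $\|A\|\le2.14S$.

(iii) Put $m_0=\sqrt{M(s^\circ)}$ and $m_1=1/\{S\sigma^2(s_{\rm LS})\}$. We have
\[
\frac1{\sigma^2(s^\circ)m_0}\le S\le\frac1{\sigma^2(s_{\rm LS})m_0},
\]
so $0\le\log(m_1/m_0)\le L$. For $s\in\A$, let $m=\min\{\sqrt{M(s)},m_1\}\in[m_0,m_1]$. Then $1/\sigma^2(s)\le Sm$ and $M(s)\ge m^2$. Consequently
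\[
F(y)\le S\max_{m_0\le m\le m_1}m(1-y^2m^2)_+^2 .
\]
The function $u(1-u^2)_+^2$ is unimodal on $[0,\infty)$, with peak $16/(25\sqrt5)<0.287$ at $u_*=5^{-1/2}$. The maximizing $m$ is $m_1$ for $y\le u_*/m_1$, is $m_0$ for $y\ge u_*/m_0$, and is $u_*/y$ in between. Integrating over these three ranges gives
\[
J/S\le\int_0^1(1-u^2)^2du+0.287\log(m_1/m_0),
\]
which proves (iii). Since also $m_1\le\sqrt{M(s_{\rm LS})}$, this justifies the remark after Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ll}}

Consider the right side of the cutoff; the left is symmetric. For $h$ proportional to $a_n$, \eqref{eq:scores} shows that the local linear weights are
\[
\omega_i=\frac{K(X_i/h)+o(1)}{nf(0)h},\qquad K(u)=6(1-u)(1-2u),
\]
uniformly over $X_i\in[0,h]$. They vanish elsewhere and reproduce affine functions exactly. The bias of $\hat\alpha_+(s,h)$ is therefore $\int_0^hs'\mu_+''(x)\sum_i\omega_i(X_i-x)_+\,dx$. Moreover,
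\[
h^{-1}\sum_i\omega_i(X_i-uh)_+\to\int_u^1K(t)(t-u)\,dt=-u(1-u)^3
\]
boundedly on $[0,1]$. The absolute bias is thus at most $\{1+o(1)\}M(s)h^2/20$, uniformly over $\mathcal P$. Also $\int_0^1K(u)K(ru)\,du=\frac65(5-r^2)$ for $0<r\le1$.

By Assumption BC(c), the one-sided targets sum to $\tau$. The estimator in the lemma therefore has worst-case MSE at most
\[
\{1+o(1)\}\Bigl\{\frac{m^2h^4}{100}+\frac{48v}{5nf(0)h}\Bigr\}.
\]
At the stated $h$, the second factor equals $c_*(v\sqrt m)^{4/5}a_n^4$. \qed

\subsection{Proof of Lemma \ref{lem:sep}}

\emph{Step 1: a scalar test function.} Let $p(x)=(x-4)^2/2-1$ on $[0,5]$, $p(x)=-(6-x)^2/2$ on $[5,6]$, and $p(x)=0$ beyond. This is a two-piece approximation to the extremal function of Gao (2018). The function $p(\sqrt7x)/7$ equals one at zero, has a $1$-Lipschitz derivative, and has squared $L^2$ norm $1039/(30\cdot7^{5/2})<0.2672$. Lemma~\ref{lem:smooth}, applied with $B=[-1,1]$, gives a smooth compactly supported $g_0$ with
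\[
g_0(0)=1,\qquad |g_0''|\le1,\qquad I_0:=\int_0^\infty g_0^2<0.2672 .
\]

\emph{Step 2: splitting the estimator.} Let $T$ be separable, and let $\varrho_n^2$ be its largest MSE over Gaussian members. We may assume that $\varrho_n$ is finite, and that $\eta=0$ if $\omega_1=\dots=\omega_n=0$. Let $\Sigma_Z$ be the common covariate block. Then $\eta\in L^2(\mathcal N(0,\Sigma_Z))$.

Write $\eta(z)=\eta_0+\gamma'z+\zeta(z)$, with $\zeta$ orthogonal to affine functions in that space, and let $s=(1,-\gamma')'$. All these objects may depend on $n$. Then $T=T^{(1)}-T^{(2)}$, where $T^{(1)}$ is affine in the variables $s'W_i$ and $T^{(2)}=\sum_i\omega_i\zeta(Z_i)$. When $\mu_\pm\equiv0$, the two parts are uncorrelated, because $\E[s'W_i\mid Z_i]$ is linear. Hence
\begin{equation}\label{eq:zeta}
\|\zeta\|^2\sum_{i=1}^n\omega_i^2\le\varrho_n^2 .
\end{equation}

\emph{Step 3: the linear part.} Put $\sigma_\pm^2=s'\Sigma_\pm s$, $D=\sigma_+^{4/3}+\sigma_-^{4/3}$ and $M=M(s)$. Choose $b\in B$ with $s'b=M$. Set
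\[
c_\pm=\sigma_\pm^{2/3}\{4/(I_0M^2D)\}^{1/5},\qquad t_\pm=c_\pm a_n .
\]
The numbers $c_\pm$ are positive, continuous and homogeneous of degree zero in $s$, so they stay in a fixed compact subset of $(0,\infty)$. For $\theta\in\{-1,1\}$, consider the Gaussian member with
\[
\mu_\pm(x)=\pm\theta t_\pm^2\bigl[Me+b\{g_0(|x|/t_\pm)-1\}\bigr].
\]
Its treatment effect is $\theta\tau_1$, where $\tau_1=M(t_+^2+t_-^2)$. The mean of $s'W_i$ is $\theta\nu_i$, where $\nu_i=\pm Mt_\pm^2g_0(|X_i|/t_\pm)$. Let $\sigma_i$ equal $\sigma_\pm$ according to the side of $X_i$. By equicontinuity, \eqref{eq:scores} applies uniformly over the possible values of $c_\pm$, and it gives $\sum_i\nu_i^2/\sigma_i^2\to4$.

Let $\varepsilon_\theta^2$ be the MSE of $T^{(1)}$. Averaging over $\theta$ and using Cauchy--Schwarz,
\begin{align*}
\max_\theta\varepsilon_\theta^2
&\ge\Bigl(\sum_i\omega_i\nu_i-\tau_1\Bigr)^2+\sum_i\omega_i^2\sigma_i^2\\
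&\ge\frac{\tau_1^2}{1+\sum_i\nu_i^2/\sigma_i^2}
=\{1+o(1)\}\,\tfrac45(2/Q)^{4/5}a_n^4,
\qquad Q=\frac{I_0}{\sqrt M\,(D/2)^{3/2}} .
\end{align*}
If $\Sigma_+=\Sigma_-$, then $(D/2)^{3/2}=\sigma^2(s)$ and $Q\le I_0S$. In general $D^{3/2}\ge2\sigma^2(s)$, so $Q\le\sqrt2I_0S$.

\emph{Step 4: the nonlinear part does not help.} Under either alternative, $Z_i\sim\mathcal N(m_i,\Sigma_Z)$ with $\max_i|m_i|=O(a_n^2)$. Let $\ell_i$ be the density of this law relative to $\mathcal N(0,\Sigma_Z)$, and let $\E_0$ denote expectation under the latter. By orthogonality and Cauchy--Schwarz,
\[
\E_\theta\zeta(Z_i)=\E_0\bigl[\zeta(Z)\{\ell_i-1-m_i'\Sigma_Z^{-1}Z\}\bigr]=O(a_n^4)\|\zeta\| .
\]
With \eqref{eq:zeta}, this gives $|\E_\theta T^{(2)}|\le O(a_n^4\sqrt n)\varrho_n=o(1)\varrho_n$.

Let $u_i$ be the coefficient in the regression of $s'W_i$ on $Z_i$, so that $u_i'\Sigma_Zu_i\le\sigma_i^2$. In the same way,
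\[
\Cov_\theta\{s'W_i,\zeta(Z_i)\}=\E_0\bigl[\zeta(Z)\{u_i'(Z-m_i)\ell_i-u_i'Z\}\bigr]=O(a_n^2)\sigma_i\|\zeta\| .
\]
Since $\sum_i\omega_i^2\sigma_i^2\le\varepsilon_\theta^2$, it follows that $|\Cov_\theta(T^{(1)},T^{(2)})|\le o(1)\varepsilon_\theta\varrho_n$. Therefore
\[
\varrho_n^2\ge\varepsilon_\theta^2-2\bigl|\E_\theta[(T^{(1)}-\theta\tau_1)T^{(2)}]\bigr|\ge\varepsilon_\theta^2-o(1)\varepsilon_\theta\varrho_n ,
\]
and so $\varepsilon_\theta\le\{1+o(1)\}\varrho_n$. By Step 3 and \eqref{eq:norm}, the precision of $T$ is at most $(15/4)I_0S\le1.002S$ in the first case, and at most $\sqrt2\cdot1.002S\le1.42S$ in the second. \qed

\subsection{Proof of Theorem \ref{thm:J}}

\emph{Step 1: the estimator.} By Lemma~\ref{lem:path}, $\int e'w(y)\,dy=5J/4$. Assign the vector $4w(y)\,dy/(5J)$ to the bandwidth $yh$, on both sides of the cutoff. The integral versions of the quantities in Lemma~\ref{lem:ll} are $m=\frac4{5J}\int G=\frac15$ and
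\begin{align*}
v&=\frac{32}{25J^2}\int_0^\infty\!\!\int_0^y\Lambda(x,y)\kappa(x,y)\,dx\,dy\\
&\le\frac8{25J^2}\int_0^\infty\!\!\int_0^1(5-u^2)\{F(y)+(1+u^2)G(y)\}\,du\,dy\\
&=\frac8{25J}\Bigl(\frac{14}3+\frac{23}{15}\Bigr)=\frac{248}{125J}.
\end{align*}
Thus $1/(v\sqrt m)>1.127J$. Now restrict $y$ to $[\delta,M(s^\circ)^{-1/2}]$, replace the integral by a Riemann sum, and rescale the vectors so that their sum lies in $\A$. The integrands are nonnegative and continuous away from zero. The resulting values of $m$ and $v$ therefore converge to those above as the mesh, and then $\delta$, tend to zero. Lemma~\ref{lem:ll} gives a finite convex combination with precision at least $1.12J$.

\emph{Step 2: a least favorable function.} Let $r(y)=\Sigma w(y)$. This function is continuous and compactly supported, and $r(0)=e$. With $\lambda=\sqrt{(\log3)/10}$, define
\[
\bar r(x)=\frac1{\log3}\int_\lambda^{3\lambda}r(ux)\,\frac{du}u,\qquad
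g(x)=\int_0^1\bar r(x/u)\,du .
\]
Then $g$ is continuous and compactly supported, and $g(0)=e$. For $x>0$ we have $g(x)=x\int_x^\infty\bar r(y)y^{-2}dy$. Differentiating twice and using Lemma~\ref{lem:path}(i),
\[
g''(x)=-\frac1x\frac{d\bar r}{dx}(x)=\frac{r(\lambda x)-r(3\lambda x)}{x^2\log3}
=\tfrac9{10}\beta(3\lambda x)-\tfrac1{10}\beta(\lambda x)\in B .
\]

Let $H=(\Sigma_+^{-1}+\Sigma_-^{-1})/2$ and $Q(g)=\int_0^\infty|H^{1/2}g(x)|^2dx$. Minkowski's integral inequality, applied to each of the two averages, gives
\[
Q(g)\le\Bigl\{\frac23\cdot\frac{2(1-3^{-1/2})}{\sqrt\lambda\,\log3}\Bigr\}^2Q(r)\le0.794\,Q(r).
\]
The matrix $N=\Sigma^{1/2}H\Sigma^{1/2}-I$ has trace $\chi$, and it is positive semidefinite by convexity of the matrix inverse. Lemma~\ref{lem:size}(ii) then gives
\[
Q(r)=\tr A+\tr(NA)\le J+2.14\,\chi S .
\]

\emph{Step 3: the risk bound.} Let $\tilde g$ be a smooth approximation to $g$ from Lemma~\ref{lem:smooth}, and put $Q=Q(\tilde g)$ and $t=(2/Q)^{1/5}a_n$. For $|\theta|\le1$, consider the Gaussian member with
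\[
\mu_\pm(x)=\pm\theta t^2\tilde g(|x|/t).
\]
Its covariate means are linear near zero, hence smooth through the cutoff, and its treatment effect is $2\theta t^2$. In this family there is a sufficient statistic with law $\mathcal N(\theta,1/\mathcal I_n)$, where
\[
\mathcal I_n=t^4\sum_i\bigl|\Sigma_\pm^{-1/2}\tilde g(|X_i|/t)\bigr|^2\to\frac2Q\cdot2Q=4
\]
by \eqref{eq:scores}, the sign being that of $X_i$. By \eqref{eq:DLM}, every estimator has worst-case MSE at least
\[
\frac45\cdot\frac{4t^4}{1+\mathcal I_n}=\{1+o(1)\}\,\frac45\cdot\frac45(2/Q)^{4/5}a_n^4 .
\]
By \eqref{eq:norm}, its precision is at most $(5/4)^{5/4}(15/4)Q\le4.957Q$. Letting $\tilde g\to g$,
\[
\Pi_*\le4.957\cdot0.794\,(J+2.14\chi S)\le3.94J+8.5\chi S .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Part (a) follows from Theorem~\ref{thm:J} and Lemma~\ref{lem:size}(i) and (iii).

For (b), let $V$ be the span of the $k$ coefficient vectors, and let $P_\perp$ be the orthogonal projection onto $V^\perp$. Replace $\Sigma_+=\Sigma_-=\Sigma$ by $\Sigma+tP_\perp$, with $t>0$. For Gaussian members, this does not change the law of the data that the estimator uses. By Theorem~\ref{thm:J}, its precision is at most $3.94J_t$, where $J_t$ is computed in the modified design.

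The modification subtracts $t|P_\perp w|^2$ from \eqref{eq:w}. As $t\to\infty$, the maximizers stay bounded and their limit points lie in $V$. The maximum therefore decreases to the maximum $F_V(y)$ of \eqref{eq:w} over $V$, and $J_t\to J_V:=\int F_V$.

For the problem restricted to $V$, Lemma~\ref{lem:path}(i) holds up to an element of $V^\perp$. The proofs of Lemma~\ref{lem:path}(ii)--(iv) multiply that identity only by vectors in $V$. These statements therefore remain valid, and so does \eqref{eq:rank}. The matrix $A$ now has rank at most $k$, so $J_V\le1.024kS$. Finally, $3.94\cdot1.024<4.1$. \qed

\subsection{Proof of Theorem \ref{thm:ex}}

\emph{(a) The design.} Let $q=\exp(L/d)$. Take independent variables $U_0,\dots,U_d$ with variances $v_0=1$ and $v_j=q^j-q^{j-1}$. Let $\Sigma_+=\Sigma_-$ be the covariance matrix of $(U_0+\dots+U_d,\,U_1,\dots,U_d)$. Take the box with
\[
M_0=q^{-2d},\qquad M_j=(1-q^{-2})q^{-2(j-1)}\quad(1\le j\le d).
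\]
Then $\sigma^2(s)=1+\sum_{j\ge1}v_j(1-\gamma_j)^2$ and $1-R^2=q^{-d}$, as required. For $0\le k\le d$, define $s_k$ by $s_k'W=Y-\sum_{j>k}Z_j$. Then
\[
s_k'\Sigma s_l=q^{\min\{k,l\}},\qquad M(s_k)=q^{-2k}.
\]

\emph{The estimator.} Let $T=(d+1)^{-1}\sum_{k=0}^d\hat\tau(s_k,q^kh)$. In Lemma~\ref{lem:ll}, $m=1$ and
\[
v=\frac1{(d+1)^2}\sum_{k,l}\frac{5q^{-|k-l|}-q^{-3|k-l|}}4\le\frac1{d+1}\Bigl\{1+\frac5{2(q-1)}\Bigr\}.
\]
Since $q-1\ge L/d$, we get $\Pi(T)\ge\min\{d+1,L\}/3.5$. Also $\liminf_{q\to\infty}\Pi(T)\ge d+1$.

\emph{A uniform bound on $S$.} For $t>0$, let $\Phi_t(s)=\frac23\sigma^2(s)/t+\frac13t^2M(s)$. By the arithmetic--geometric mean inequality,
\[
\min_{t>0}\Phi_t(s)=\bigl\{\sigma^2(s)\sqrt{M(s)}\bigr\}^{2/3}.
\]
The function $\Phi_t$ is a positive constant plus a sum of terms $\alpha_j(1-\gamma_j)^2+\beta_j|\gamma_j|$, where $\alpha_j$ increases and $\beta_j$ decreases in $j$. Each term is at least $\frac34\min\{\alpha_j,\beta_j\}$, because $(1-\gamma)^2+|\gamma|\ge\frac34$. By monotonicity, a single $s_k$ attains the value $\min\{\alpha_j,\beta_j\}$ in every term. Thus $\Phi_t(s)\ge\frac34\min_k\Phi_t(s_k)\ge\frac34$, which gives $S\le(4/3)^{3/2}<1.54$. The first claim now follows from Lemma~\ref{lem:sep}, since $3.5\cdot1.54\cdot1.002<6$.

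\emph{The limit of $S$.} Take $q$ so large that $\delta=(q-1)^{-2/5}<1/2$, and let $s\in\A$. If all $\gamma_j\le\delta$, then $\sigma^2(s)\ge(1-\delta)^2q^d$ and $M(s)\ge q^{-2d}$. Otherwise, let $j$ be the first index with $\gamma_j>\delta$. If $\gamma_j\ge1-\delta$, then $\sigma^2(s)\ge(1-\delta)^2q^{j-1}$ and $M(s)\ge(1-\delta)M_j$. If $\gamma_j<1-\delta$, then $\sigma^2(s)\ge\delta^2(q-1)q^{j-1}$ and $M(s)\ge\delta M_j$. In all three cases,
\[
\sigma^2(s)\sqrt{M(s)}\ge(1-\delta)^{5/2}(1-q^{-2})^{1/2}.
\]
Hence $\limsup_{q\to\infty}S\le1$. The second claim follows from Lemma~\ref{lem:sep}, since $1/1.002>0.99$.

\emph{(b)} Choose $\rho\in[0,1)$ with $1/(1-\rho^2)=1+\chi/2$, and let
\[
\Sigma_\pm=\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix},\qquad M_0=1,\qquad M_1=\epsilon^3 .
\]
This design has the required $\chi$. Since $\Sigma=I$, it has $L=0$ and $S=1$. Apply Lemma~\ref{lem:ll} with
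\[
s_{1\pm}=(1,\mp\rho)',\quad c_1=1,\qquad s_{2\pm}=(0,\pm\rho)',\quad c_2=1/\epsilon .
\]
Because $s_{1\pm}'\Sigma_\pm s_{2\pm}=0$, we obtain $v=1-\rho^2+\rho^2\epsilon$ and $m=1+\rho\epsilon^3+\rho\epsilon$. As $\epsilon\to0$, $1/(v\sqrt m)\to1+\chi/2$. Lemma~\ref{lem:sep} gives $\Pi_\sep\le1.42$, and $1/1.42>0.7$. \qed

\subsection{Proof of Corollary \ref{cor}}

The upper bound follows from Theorem~\ref{thm:upper}(a) and $\Pi_\sep\ge S$. By Theorem~\ref{thm:ex}, the supremum over box designs is at least $\frac16\min\{d,\bar L\}$, and also at least $0.7+0.35\bar\chi$. Averaging these two bounds with weights $2/3$ and $1/3$ gives the lower bound. \qed

\end{document}
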